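\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\zl}{\underline z}
\newcommand{\zu}{\bar z}
\newcommand{\tl}{\underline t}
\newcommand{\tu}{\bar t}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\out}{\varnothing}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{\textbf{A Direct Proof of the Two-Threshold Theorem for Delegation in
Matching Markets with Signaling}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han, Sam, and Shin (2023) reduce optimal delegation in a matching market with
signaling to the choice of an entry threshold and a pooling threshold. Their proof
rests on the equilibrium theory of a companion paper. This paper proves the
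reduction directly from the definition of a stronger monotone equilibrium, for
quasilinear payoffs with regularity, sorting, and shape conditions and a bottom
match that yields no surplus. In their parametrized model, one inequality then
shows that both a cap and a single reaction can outperform full delegation when
signal productivity and receiver heterogeneity are small.
\end{abstract}

\section{Introduction}

Since Holmstr\"om (1984), a principal who cannot use transfers has been modeled as
choosing a set of permitted decisions. Han, Sam, and Shin (2023), henceforth HSS,
carry this idea to a market. Senders signal their types and match with receivers,
while a planner restricts what receivers may pay. Which outcomes can the planner
reach? When does a restriction raise surplus?

The main theorem of HSS, their Theorem 1, answers the first question: choosing a
mechanism amounts to choosing two sender types. Senders below the first stay out,
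those above the second pool, and the others separate. The proof passes from
thresholds to reaction bounds in two propositions and reaches the boundary cases
by a limit lemma. For the existence, form, and uniqueness of equilibrium it appeals
to Theorems 4--8 and Lemmas 7, 12, and 13 of a companion paper, later published as
Han, Sam, and Shin (2024a).

The present proof uses none of these results. It has three short steps.
\begin{enumerate}
\item Given two thresholds, let the planner permit only the reactions between the
lowest and the highest that are to be paid. Deviations at either end are then
dominated, and one sorting inequality rules out all others.
\item In any equilibrium, blocking by a sender and a receiver of the same rank
forces the two-threshold form.
\item If one interval had two equilibrium outcomes, the pair at the lower pooling
threshold would upset the other equilibrium.
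\end{enumerate}
Each step treats separating, pooling, and partly pooling outcomes together. There
is no need to solve for the equilibrium of an arbitrary interval, or to pass to a
limit between kinds of equilibria. The one auxiliary lemma concerns the differential
equation that defines the planner's objective, and the Appendix proves it by calculus.
The hypotheses are Assumptions A1--A4 below.

HSS answer the second question in their Theorems 2 and 3, for a parametrized model
with low signal productivity and little receiver heterogeneity. They compute
aggregate surplus and take iterated limits, once for each theorem. Here both results
follow from the observation that the pooled senders alone can earn more than the
whole separating market.

\subsection{Related literature}

The model, the results being reproved, and the reduction of mechanisms to intervals
belong to HSS. The equilibrium concept, the two-threshold form, and the indifference
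conditions at the thresholds come from Han, Sam, and Shin (2024a). Han, Sam, and
Shin (2024b) pursue the design problem further.

Several ingredients are classical. That refined beliefs break every pool except one
at the top goes back to Cho and Sobel (1990). Deriving differentiability from two
opposite incentive constraints is the method of Mailath (1987). Passing from local
to global incentives is the usual single-crossing argument. Hopkins (2012) studies
separation in matching markets with unrestricted wages. The welfare bound uses the
fact that signaling absorbs a constant share of output under power functions; see
Hoppe, Moldovanu, and Sela (2009) and Frankel and Kartik (2026), who also compare
separation with pooling.

\section{Preliminaries}

Senders and receivers each have mass one. Sender types have a continuous, strictly
increasing distribution function $G$ on $Z=[\zl,\zu]$. Receivers are labeled by
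rank: \emph{receiver} $r\in Z$ has the type $n(r)$ at quantile $G(r)$ of the
receivers' distribution. \emph{Pair} $z$ means sender $z$ and receiver $z$.

If sender $z$ takes action $s\ge0$ and matches with receiver $r$, whose reaction is
$t\ge0$, she obtains $t-c(s,z)$ and he obtains $v(r,s,z)-t$. Staying out, written
$\out$, yields zero and is ranked below every action.\footnote{HSS denote staying
out by the action $0$, but also allow everyone to enter with that action. A separate
symbol keeps the two apart.} Define
\begin{gather*}
v^+(r,s,y)=\E[v(r,s,z)\mid z\ge y],\\
f_y(s)=v(y,s,y)-c(s,y),\qquad F_y(s)=v^+(y,s,y)-c(s,y),
\end{gather*}
with $v^+(r,s,\zu)=v(r,s,\zu)$. Thus $f_y$ is the joint payoff of pair $y$ under
separation, and $F_y\ge f_y$ is its joint payoff at the bottom of the pool $[y,\zu]$.

\begin{description}
\item[A1 (Regularity).] The function $v\ge0$ is continuous and nondecreasing in each
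argument. For $z>\zl$, $c$ is continuous and strictly increasing in $s$, with
$c(0,z)=0$; $c(s,\zl)$ is its possibly infinite limit. Where $s>0$ and $r,z>\zl$,
the derivatives $v_s,v_z,c_s$ exist and are continuous, and $v_z>0$.
\item[A2 (Sorting).] For $s'>s$, $c(s',z)-c(s,z)$ is strictly decreasing in $z>\zl$.
For $s'\ge s$ and $z'\ge z$, $v(r,s',z')-v(r,s,z)$ is nondecreasing in $r$.
\item[A3 (Shape).] For $y>\zl$, $F_y(s)\to-\infty$ as $s\to\infty$. Either (i) $v$
does not depend on $s$, or (ii) $v$ vanishes at $s=0$ and, for $y>\zl$, $f_y$ and
$F_y$ are strictly concave and positive for small $s>0$.
\item[A4 (No surplus at the bottom).] We have $v(\zl,0,\zl)=0$. For each $s>0$,
$F_y(s)<0$ when $y$ is close enough to $\zl$.
\end{description}

HSS cite their hypotheses by number from the companion paper. I rely on their
account of that paper and have not compared this list with its original wording.
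A1 and A3 collect the regularity and shape properties used in their analysis, and
A2 is the usual supermodularity condition. A4 expresses in terms of primitives their
normalization that the lowest type, if she enters, takes action zero and that the
bottom match has no rent. Their parametrized model satisfies all four.

For $y>\zl$, both $f_y$ and $F_y$ are strictly quasiconcave, nonnegative at $0$,
positive just above $0$, and eventually negative. Let $b(y)$ be the unique positive
zero of $f_y$, and let
\[
e(y)=c(b(y),y)=v(y,b(y),y).
\]
These are the break-even action and reaction of pair $y$. Set $b(\zl)=e(\zl)=0$.
Since $f_y(s)$ is strictly increasing in $y$ for $s>0$, both $b$ and $e$ are strictly
increasing. By A4, $b(y)\to0$ as $y\downarrow\zl$.

\section{Implementation through Interval Delegation}

\subsection{From mechanisms to intervals}

A mechanism maps a receiver's messages onto a closed set of reactions. Receivers may
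randomize and payoffs are linear in $t$. Hence, as HSS observe, a mechanism matters
only through its set $T$ of expected reactions, the convex hull of its range. This
is a closed interval with endpoints $0\le\tl\le\tu\le\infty$, and delegating $T$
directly gives everyone the same options.

\subsection{Equilibrium}

Let $\sigma(z)$ be the choice of sender $z$, and $S^*$ the set of actions taken by
entrants. Receiver $r$ chooses $\xi(r)\in S^*\cup\{\out\}$. An action $s\in S^*$
commands the reaction $\tau(s)\in T$, and $\mu(s)$ is the belief after any action
$s$. Agents who choose the same action are matched at random. Write $U(z)$ and
$V(r)$ for the payoffs of senders and receivers, and $W=U+V$.

\begin{definition}
A stronger monotone competitive signaling equilibrium, or simply an
\emph{equilibrium}, satisfies the following conditions.
\begin{enumerate}
\item Every agent's choice is optimal in $S^*\cup\{\out\}$.
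\item Markets clear: $\sigma$ and $\xi$ have the same distribution under $G$.
\item For $s$ in the range of $\sigma$, $\mu(s)$ is $G$ conditioned on
$\sigma^{-1}(s)$, a point mass if that set is a single type.
\item No sender $z$ and receiver $r$ \emph{block}: there are no $s\notin S^*$ and
$t\in T$ with $t-c(s,z)>U(z)$ and $\E_{\mu(s)}v(r,s,\cdot)-t>V(r)$.
\item The functions $\sigma$ and $\xi$ are nondecreasing. If $s<s'$, every point of
$\supp\mu(s)$ is at most every point of $\supp\mu(s')$.
\end{enumerate}
\end{definition}

By condition 1, $\tau$ is increasing and no pair can block with $s\in S^*$ either.
When $T=\{0\}$, senders can gain nothing, and I follow the tie-breaking rule of HSS:
everyone enters with action zero. Outcomes that differ on a null set of types are
identified. An interval \emph{fully implements} an outcome if that is its only
equilibrium outcome. The planner maximizes aggregate net surplus, $\int W\,dG$, over
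mechanisms that have an equilibrium.

\section{Optimal Delegation}

When entry begins at type $\ell$, the first-order conditions for the type $\zeta(s)$
revealed by action $s$, and for its reaction, are
\begin{gather}
v_s(\zeta,s,\zeta)+v_z(\zeta,s,\zeta)\,\zeta'=c_s(s,\zeta),
\qquad \zeta(b(\ell))=\ell, \label{ode}\\
\tau_\ell(s)=e(\ell)+\int_{b(\ell)}^s c_s(u,\zeta(u))\,du. \notag
\end{gather}
A solution is continuous at $b(\ell)$; for $s>b(\ell)$ it exceeds $\zl$ and satisfies
the equation, and it stops if it reaches $\zu$. A \emph{contract} is $\out$ or a
triple consisting of an action, a belief, and a reaction. Let $\delta_z$ be the
point mass at $z$.

\begin{lemma}\label{path}
Under A1--A4, for each $\ell\in Z$, problem \eqref{ode} has a strictly increasing
solution that reaches $\zu$, and every solution is a restriction of it. Its inverse
$\sigma_\ell$ satisfies, for $z\in[\ell,\zu]$:
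\begin{enumerate}
\item[(a)] if $z>\zl$, then $f_z$ is strictly decreasing on $[\sigma_\ell(z),\infty)$;
\item[(b)] among the contracts $(\sigma_\ell(y),\delta_y,\tau_\ell(\sigma_\ell(y)))$,
the one with $y=z$ is optimal for both members of pair $z$.
\end{enumerate}
\end{lemma}

For $\zl\le\ell\le h\le\zu$, define the outcome $O(\ell,h)$ as follows. Pairs below
$\ell$ stay out. Pairs in $[\ell,h)$ take their contracts from Lemma \ref{path}.
Pairs in $[h,\zu]$ take the \emph{top contract} $(s^*,G(\cdot\mid z\ge h),t^*)$, where
\begin{equation}\label{pool}
s^*\ge\sigma_\ell(h),\qquad F_h(s^*)=f_h(\sigma_\ell(h)),\qquad
t^*-c(s^*,h)=\tau_\ell(\sigma_\ell(h))-c(\sigma_\ell(h),h).
\end{equation}
The equalities say that both members of pair $h$ are indifferent between separating
and pooling. For interior $h$, we have $F_h(\sigma_\ell(h))>f_h(\sigma_\ell(h))$, and
$F_h$ is strictly quasiconcave and tends to $-\infty$. So \eqref{pool} has exactly
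one solution. For $h\in\{\zl,\zu\}$, set $s^*=\sigma_\ell(h)$ and
$t^*=\tau_\ell(s^*)$. The surplus of $O(\ell,h)$ is the objective of HSS:
\[
\Pi(\ell,h)=\int_\ell^h f_z(\sigma_\ell(z))\,dG(z)
+\int_h^{\zu}\bigl[v^+(z,s^*,h)-c(s^*,z)\bigr]\,dG(z).
\]
The outcome is separating if $h=\zu$ and pooling if $h=\ell$.\footnote{For interior
$\ell=h$, \eqref{pool} gives $F_\ell(s^*)=0$, in agreement with the pooling conditions
of HSS. This action exceeds $b(\ell)$, which their Lemma 1 gives as the limit of the
pooled action when $h\downarrow\ell$. The present proof does not use that limit.}

\begin{proposition}\label{exist}
Under A1--A4, $O(\ell,h)$ is an equilibrium outcome when $T$ is the interval from its
lowest to its highest reaction. Also, $O(\zl,\zu)$ is an equilibrium outcome when
$T=\R_+$.
\end{proposition}

\begin{proof}
The case $h=\zl$ is that of $T=\{0\}$, so let $h>\zl$. Write $\kappa\preceq\kappa'$
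if the two contracts coincide, if $\kappa=\out$, or if the action and the entire
belief support of $\kappa$ lie weakly below those of $\kappa'$. Fix either side of
the market. Let $p(z,\kappa)$ be the payoff of its member $z$ from $\kappa$, let
$\kappa(z)$ be the assigned contract, and put $P(z)=p(z,\kappa(z))$. By construction
$P$ is continuous and $P(\ell)=0$. By A1 and A2,
$p(\cdot,\kappa')-p(\cdot,\kappa)$ is nondecreasing whenever $\kappa\preceq\kappa'$.
(Inequalities for type $\zl$ follow by taking limits.)

Suppose that $\kappa(z)\preceq\kappa$ for $z<y$ and $\kappa\preceq\kappa(z)$ for
$z>y$. Then type $y$ gains most from $\kappa$:
\begin{equation}\label{sort}
p(z,\kappa)-P(z)\le p(y,\kappa)-P(y)\quad\text{for all }z.
\end{equation}
Indeed, within each of the three regions no one prefers another's contract. So for
$y<z<z'$ with $z,z'$ in one region,
\[
P(z')-p(z',\kappa)\ge p(z',\kappa(z))-p(z',\kappa)\ge P(z)-p(z,\kappa).
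\]
Continuity carries this across regions, and the argument below $y$ is symmetric.

Taking $\kappa=\kappa(y)$ in \eqref{sort}, and then $\kappa=\out$ with $y=\ell$,
proves condition 1. There are three kinds of unused action.
\begin{itemize}
\item Below the lowest action, set $\mu=\delta_\ell$. As $t\ge\tl$, a receiver does
no better than with the lowest contract traded.
\item Above $s^*$, set $\mu=\delta_{\zu}$. As $t\le t^*$, a sender does no better
than with the top contract.
\item In $[\sigma_\ell(h),s^*)$, when $\ell<h$, set $\mu=\delta_h$. By \eqref{sort}
at $y=h$, the gains of any sender and any receiver sum to at most
$f_h(s)-f_h(\sigma_\ell(h))$, which is nonpositive by Lemma \ref{path}(a).
\end{itemize}
This proves condition 4, and conditions 2, 3, and 5 hold by construction. For
$O(\zl,\zu)$ and $T=\R_+$, all unused actions exceed $\sigma_{\zl}(\zu)$, and the
third argument applies to them with $h=\zu$.
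\end{proof}

\begin{proposition}\label{form}
Under A1--A4, every equilibrium under every $T$ has the actions and matching of some
$O(\ell,h)$, and also its reactions if $h>\zl$.
\end{proposition}

\begin{proof}
Let $T\ne\{0\}$. The monotone functions $\sigma$ and $\xi$ have the same distribution,
so they agree at every interior continuity point of $\sigma$. One-sided limits below
are taken along such points. Since $S^*$ is bounded, condition 1 and uniform
continuity on compact sets make $V$ continuous on $Z$ and $U$ continuous on
$(\zl,\zu]$. For $z>\zl$,
\begin{equation}\label{block}
\tl\le U(z)+c(s,z)<\tu\ \text{ and }\ \supp\mu(s)\subset[y,\zu]
\quad\Longrightarrow\quad v(z,s,y)-c(s,z)\le W(z),
\end{equation}
for otherwise pair $z$ blocks with a reaction just above $U(z)+c(s,z)$.

\emph{Pooling occurs only at the cap.} Suppose that the types taking action $s$ form
a nondegenerate interval with upper end $y$, and that $\tau(s)<\tu$. For $z$ inside
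it and $s'$ just above $s$, \eqref{block} gives
\[
v(z,s',y)-c(s',z)\le\E_{\mu(s)}v(z,s,\cdot)-c(s,z).
\]
Letting $s'\downarrow s$ contradicts $v_z>0$, unless $s=0$ and A3(ii) holds. In that
case the right side is zero and the left side is at least $f_z(s')>0$. So a pool is
paid $\tu$, and no sender takes a higher action. Let $h$ be the lower end of the pool
and $\ell$ the infimum of entrants, each equal to $\zu$ if there is none.

\emph{Entry.} I claim that
\begin{equation}\label{entry}
e(\ell)\le\tl,\quad\text{with equality if }\ell<h.
\end{equation}
If $e(\ell)>\tl$, then $\ell>\zl$, $U(\ell)=V(\ell)=0$, and $T$ contains some
$t\in(0,e(\ell))$. The action with $c(s,\ell)=t$ lies in $(0,b(\ell))$, so
$v(\ell,s,\ell)>t$. Beliefs after any action lie in $[\ell,\zu]$, so pair $\ell$
blocks with $t$ and an action just below $s$. This proves the inequality.

For $\ell<\zu$, let $(s_0,t_0)$ be the limit of the action and reaction as
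$z\downarrow\ell$; note that $t_0\in T$. If $\ell>\zl$, then
$c(s_0,\ell)=t_0\ge e(\ell)$, so $s_0\ge b(\ell)$. If $\ell=\zl$, then
$0\le W(z)\le F_z(\sigma(z))$ and quasiconcavity give $F_z(s_0)\ge0$ for $z$
arbitrarily near $\zl$, so $s_0=0$ by A4. When $\ell<h$, receivers' participation adds
$t_0\le v(\ell,s_0,\ell)$. In both cases this forces $(s_0,t_0)=(b(\ell),e(\ell))$,
which completes \eqref{entry}.

\emph{Separation.} On $(\ell,h)$, $\sigma$ is strictly increasing. If it jumped at
$y$ from $s^-$ to $s^+$, we would have $f_y(s^\pm)=W(y)$ and $U(y)+c(s^\pm,y)\in T$.
Then \eqref{block} would give $f_y\le W(y)$ on $(s^-,s^+)$, contradicting strict
quasiconcavity. So $\sigma$ is continuous there, with a continuous inverse $\zeta$.

Let $z=\zeta(s)$ and $z'=\zeta(s')$. By optimality, $\tau(s')-\tau(s)$ lies between
the values at $z$ and $z'$ of $c(s',\cdot)-c(s,\cdot)$, and also between those of
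$v(\cdot,s',z')-v(\cdot,s,z)$. By the mean value theorem, as $s'\to s$,
\[
\tau(s')-\tau(s)=(c_s+o(1))(s'-s)=(v_s+o(1))(s'-s)+(v_z+o(1))(z'-z).
\]
Thus $\tau'=c_s$ and, since $v_z>0$, $\zeta$ solves \eqref{ode}. By Lemma \ref{path},
$\sigma=\sigma_\ell$ and $\tau=\tau_\ell$ in this region.

\emph{The pool.} For interior $h$, the pooled action is at least $\sigma_\ell(h)$,
by monotonicity if $\ell<h$ and by $s_0\ge b(\ell)$ if $\ell=h$. Continuity of $U$ and
$V$ at $h$ gives the rest of \eqref{pool}. For $h=\zl$, the pooled action is $s_0=0$.
\end{proof}

\begin{proposition}\label{unique}
Under A1--A4, each $T$ has at most one equilibrium outcome.
\end{proposition}

\begin{proof}
Let $T\ne\{0\}$ and $\ell^*=\sup\{y:e(y)\le\tl\}$. By \eqref{entry},
$\ell=\min\{\ell^*,h\}$ in every equilibrium. As any pool is paid $\tu$, the threshold
$h$ determines the outcome. Suppose that two equilibria have thresholds $h<h'$, and
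mark the second by primes. They agree below $h$. The first pools at an action $s$
with reaction $\tu$. The top contract of $O(\ell',h')$ has an action $s'$ and a
reaction $t'\le\tu$ (by \eqref{entry} if $\ell'=\zu$).

Let $h>\zl$, so that $U(h)=U'(h)$ and $V(h)=V'(h)$ by continuity. If $s>s'$, the second
equilibrium attributes actions near $s$ to type $\zu$. Since
$v(h,s,\zu)>v^+(h,s,h)$, pair $h$ blocks it with $\tu$ and an action just below $s$.
If $s\le s'$, receiver $h$ prefers the second top contract:
\[
V'(h)\ge v^+(h,s',h')-t'>v^+(h,s,h)-\tu=V(h),
\]
again a contradiction.

If $h=\zl$, then $s=0$ and the same display contradicts $V'(\zl)=0\le V(\zl)$. Its
strict inequality still holds, because the continuous nondecreasing function
$v(\zl,0,\cdot)$ is not constant: it vanishes at $\zl$ and has mean at least $\tu>0$.
\end{proof}

\begin{theorem}[HSS, Theorem 1]\label{main}
Under A1--A4, the planner's problem over all mechanisms is equivalent to
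\[
\max_{\zl\le\ell<\zu,\ \ell\le h\le\zu}\Pi(\ell,h).
\]
The two problems have the same supremum, and a mechanism is optimal exactly when the
thresholds it induces maximize $\Pi$. Every $O(\ell,h)$ is fully implemented by an
interval: $[e(\ell),t^*]$ if $\ell<h$, and $\{t^*\}$ if $\ell=h$.
\end{theorem}

\begin{proof}
By Proposition \ref{form}, every equilibrium surplus is a value of $\Pi$. By
Propositions \ref{exist} and \ref{unique}, the stated interval fully implements
$O(\ell,h)$. The no-trade case $\ell=\zu$ is never optimal: its surplus is zero,
whereas for interior $\ell$ all senders above $\ell$ earn positive payoffs in
$O(\ell,\ell)$.
\end{proof}

\subsection{The parametrized model}

HSS specialize to $\zl=0$ and
\begin{equation}\label{param}
v(r,s,z)=Ak\,r^qs^az,\qquad c(s,z)=\beta s^2/z,
\end{equation}
where $A,k,\beta>0$, $q\ge0$, $0\le a<1$, and $0^0=1$. Here $a$ measures signal
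productivity and $q$ measures receiver heterogeneity. A1--A4 hold, with A3(i) for
$a=0$ and A3(ii) for $a>0$. Put
\[
\theta=\frac12\Bigl(a+\frac{2-a}{2+q}\Bigr)<1,\qquad
\gamma=\frac{2(a+q)}{2-a},\qquad m=\E[z].
\]
Multiplied by $s$, equation \eqref{ode} reads $(a+s\zeta'/\zeta)\,v=2c$. For $\ell=0$
it is solved by $\beta s^{2-a}=\theta Ak\,\zeta^{2+q}$, along which $c=\theta v$. The
function $w(z)=Ak\,z^q\sigma_0(z)^a$ is then a positive multiple of $z^\gamma$. Full
delegation, $T=\R_+$, therefore yields
\begin{equation}\label{sep}
0<\Pi(0,\zu)=(1-\theta)\,\E[z\,w(z)]\le(1-\theta)\,m\,w(\zu).
\end{equation}

\subsection{Gains from restricting reactions}

\begin{theorem}[HSS, Theorems 2 and 3]\label{welfare}
In the model \eqref{param}, for each continuous and strictly increasing $G$ on
$[0,\zu]$, there is $\varepsilon>0$ such that the following holds whenever
$a,q\le\varepsilon$. Some interval $[0,t]$ fully implements an outcome with both
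separation and pooling, some single positive reaction fully implements a pooling
outcome, and both yield strictly more surplus than full delegation.
\end{theorem}

\begin{proof}
Let $0<y<m$ and consider $O(\ell,y)$ with $\ell\in\{0,y\}$. Since $\theta<1$, we have
$\sigma_0(y)<b(y)=\sigma_y(y)$, so $s^*\ge\sigma_\ell(y)\ge\sigma_0(y)$. The
indifference of receiver $y$ gives
\[
t^*\ge v^+(y,s^*,y)-v(y,\sigma_\ell(y),y)\ge w(y)(m-y)>0.
\]
As $c(s^*,y)\le t^*$, a pooled sender $z$ earns at least $t^*(1-y/z)$. Everyone else
earns at least zero. With \eqref{sep} and $x_+=\max\{x,0\}$, this gives
\[
\frac{\Pi(\ell,y)}{\Pi(0,\zu)}\ \ge\ \frac{(y/\zu)^\gamma}{1-\theta}\cdot
\Bigl\{\Bigl(1-\frac ym\Bigr)\,\E\Bigl[\Bigl(1-\frac yz\Bigr)_+\Bigr]\Bigr\}.
\]
The term in braces depends only on $G$ and $y$, and it tends to $1$ as $y\downarrow0$.
Fix $y$ so that it exceeds $1/2$. The first factor tends to $2$ as $(a,q)\to(0,0)$,
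so the product exceeds $1$ for all small $a$ and $q$. By Theorem \ref{main}, $O(0,y)$
is fully implemented by an interval starting at $0$, and $O(y,y)$ by a single positive
reaction.
\end{proof}

\section{Conclusion}

Under A1--A4, the reduction of delegation to two thresholds follows from a sorting
inequality, blocking by pairs of equal rank, and a comparison of top contracts. The
companion paper also establishes existence under every interval and equivalence with
Criterion D1. The planner's problem needs neither result, and neither is reproved here.

\appendix
\section{Proof of Lemma \ref{path}}

Equation \eqref{ode} can be written $\zeta'=-f_\zeta'(s)/v_z(\zeta,s,\zeta)$, whose
right side is continuous for $s>0$ and $\zeta>\zl$. The case $\ell=\zu$ is trivial.

\medskip\noindent\emph{Properties of any solution.} If $\zeta(s)=z>\zl$, then $f_z$
is strictly decreasing on $[s,\infty)$. This is automatic under A3(i). Under A3(ii)
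it follows from strict concavity: for $z\le\ell$ we have $s\ge b(z)$, while for
$z>\ell$ we have $\zeta'\ge0$, hence $f_z'\le0$, where $\zeta$ first reaches $z$.
Therefore $\zeta'\ge0$ and $\zeta$ is constant on no interval. So $\zeta$ is strictly
increasing and (a) holds.

By A2, $D(r,s)=\frac{d}{ds}v(r,s,\zeta(s))$ is nondecreasing in $r$, and \eqref{ode}
says that $c_s(s,\zeta(s))=D(\zeta(s),s)$. This is at most $D(\zu,s)$, so $\tau_\ell$
is finite. Along the contracts in (b), the payoffs of sender $z$ and receiver $z$
have derivatives
\[
c_s(s,\zeta(s))-c_s(s,z)\qquad\text{and}\qquad D(z,s)-D(\zeta(s),s).
\]
Both are nonnegative while $\zeta(s)\le z$ and nonpositive afterwards. This proves
(b), by taking limits if $z=\zl$. The first contract gives all types above $\ell$
nonnegative payoffs, so $f_{\zeta(s)}(s)\ge0$, that is,
\begin{equation}\label{bound}
s\le b(\zeta(s))\le b(\zu).
\end{equation}

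\noindent\emph{Existence.} Peano's theorem states that an initial value problem with
continuous right side has a local solution. For $\ell>\zl$ it provides a solution,
which is monotone and can be continued as long as $\zeta<\zu$. By \eqref{bound}, a
maximal solution reaches $\zu$.

For $\ell=\zl$, take solutions $\zeta_j$ starting from $\ell_j\downarrow\zl$, with
inverses $\sigma_j$, and extend them to the right by the value $\zu$. On compact
subsets of $(0,\infty)$, \eqref{bound} keeps them away from $\zl$, so their slopes are
uniformly bounded. By the Arzel\`a--Ascoli theorem, a subsequence converges locally
uniformly to a nondecreasing $\zeta>\zl$ that satisfies the differential equation
wherever $\zeta<\zu$.

Suppose that $\zl<y<z<\zeta(0+)$. Then $\sigma_j(y)$ and $\sigma_j(z)$ tend to $0$.
Under A3(ii), this contradicts (a), since $f_z$ increases near $0$. Under A3(i),
property (b) gives $f_y(\sigma_j(y))\ge v(y,\sigma_j(z),z)-c(\sigma_j(z),y)$, and the
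limit $v(y,0,y)\ge v(y,0,z)$ contradicts $v_z>0$. Hence $\zeta(0+)=\zl$. So $\zeta$
is a solution, and it reaches $\zu$ by \eqref{bound}.

\medskip\noindent\emph{Uniqueness.} If two solutions differ, their inverses can be
labeled so that $\sigma_1(y)=\sigma_2(y)$ and $\sigma_1<\sigma_2$ on some $(y,y']$.
By (a), the continuous function
\[
\Delta(z)=f_z(\sigma_2(z))-f_z(\sigma_1(z))
\]
is negative there. Also $\Delta(y+)=0$; for $y=\zl$, use
$0\le f_z(\sigma_i(z))\le v(z,\sigma_i(z),z)\to0$.

Fix $z\in(y,y')$ and take $z'>z$ so close that $s_1=\sigma_1(z')$ is below
$s_2=\sigma_2(z)$. Apply (b) to pair $z'$ for the second solution and to pair $z$ for
the first:
\begin{align*}
\Delta(z')-\Delta(z)\ge{}&\bigl[v(z',s_2,z)-v(z,s_2,z)+c(s_2,z)-c(s_2,z')\bigr]\\
&-\bigl[v(z',s_1,z')-v(z,s_1,z')+c(s_1,z)-c(s_1,z')\bigr].
\end{align*}
By A2, replacing $s_2$ with $s_1$ lowers the first bracket. Thus
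\[
\Delta(z')-\Delta(z)\ge-\int_z^{z'}\bigl[v_z(z',s_1,u)-v_z(z,s_1,u)\bigr]\,du=o(z'-z).
\]
A continuous function whose lower right Dini derivative is everywhere nonnegative is
nondecreasing. This contradicts $\Delta(y+)=0>\Delta(y')$.\ \rule{0.5em}{0.5em}

\end{document}
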